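# A short proof of the uniform concentration inequalities for the IDS on $\mathbb Z^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kämper, Schumacher, Schwarzenberger and Veselić gave explicit concentration inequalities for the uniform distance between the integrated density of states (IDS) and the normalized eigenvalue counting function of a cube. They concern Anderson operators on $\mathbb Z^d$ whose potential is stationary and has a finite range of dependence. We prove these inequalities, with smaller errors and smaller failure probabilities, from Cauchy interlacing and the Azuma–Hoeffding inequality. No chaining or bracketing is needed, because a counting function is monotone and takes only finitely many values. For i.i.d. potentials in dimension $d\ge3$ and a fixed confidence level, a cube of side $n$ gives a confidence region of radius $O(1/n)$ instead of $O(1/\sqrt n)$.

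## 1 Introduction

The integrated density of states of a stationary random Schrödinger operator $H_\omega=-\Delta+V_\omega$ on $\ell^2(\mathbb Z^d)$ is the distribution function
$$N(E)=\mathbb E\,\langle\delta_0,\mathbf 1_{(-\infty,E]}(H_\omega)\,\delta_0\rangle .\tag{1}$$
A simulation produces instead the fraction $\bar N_n(E)$ of eigenvalues $\le E$ of the operator restricted to a cube of side $n$. For ergodic potentials, the Pastur–Shubin formula [Shu79, Pas80] identifies $N$ as the limit of $\bar N_n$. Convergence uniformly in $E$ was established for various models in, among others, [LS05, LMV08, SSV17, SSV18].

A confidence region for $N$ requires explicit tail bounds for $\|\bar N_n-N\|_\infty$. For potentials with a finite range of dependence, such bounds were obtained by Kämper, Schumacher, Schwarzenberger and Veselić [KSSV26], building on the dissertation [Käm24]. Their proof uses empirical process theory: Orlicz norms, nested bracketing covers, chaining and an inequality of Massart.

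We prove one elementary inequality, Theorem 2, that implies all the main results of [KSSV26]. For independent potentials it reads as follows.

**Theorem 1.** *Let the values of the potential be i.i.d., with an arbitrary distribution on $\mathbb R$. For all $d,n\in\mathbb N$ and $\alpha\in(0,1)$,*
$$\mathbb P\left(\|\bar N_n-N\|_\infty>\frac dn+\sqrt{\frac{\log(2n^d/\alpha)}{2n^d}}\right)\le\alpha .$$

For example, for $d=3$ and $\alpha=0.01$, a cube of side $100$ determines $N$ up to a uniform error of $0.034$. For the same guarantee, [KSSV26, Theorem 1] requires a side length above $7\cdot10^8$.

**Organization of the paper.** Section 2 introduces the model. Section 3 states the results and explains where the ideas come from. Sections 4 and 5 contain the geometric and the probabilistic estimates, which are combined in Section 6. No result of [KSSV26] or [Käm24] is used.

## 2 Notation, assumptions and basic properties

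Distances in $\mathbb Z^d$ are taken in the $\ell^1$-norm. Let $\mathbb P$ be a Borel probability measure on $\mathbb R^{\mathbb Z^d}$ with two properties.

- **(M1) Translation invariance.** $\mathbb P$ is invariant under all shifts of $\mathbb Z^d$.
- **(M2) Independence at a distance.** There is an $r\ge0$ such that $(\omega_x)_{x\in A}$ and $(\omega_x)_{x\in B}$ are independent for all finite sets $A,B$ at distance greater than $r$.

Since distances are integers, we take $r\in\mathbb N_0$. The Anderson operator is
$$(H_\omega\psi)(x)=\sum_{y:\,\|y-x\|_1=1}\bigl(\psi(x)-\psi(y)\bigr)+\omega_x\psi(x).$$
It is self-adjoint on the domain of the potential, which need not be bounded.

For finite $\Lambda\subset\mathbb Z^d$, let $H_\omega^\Lambda$ be the compression of $H_\omega$ to $\ell^2(\Lambda)$. Let $N_\Lambda(E)$ be the number of its eigenvalues $\le E$, with multiplicity, and let $N_\emptyset=0$. Put
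$$\Lambda_n=\{0,\dots,n-1\}^d,\qquad \bar N_n=n^{-d}N_{\Lambda_n}.$$
By (M1), the position of the cube is irrelevant for our results. We use three standard facts.

- **(A1) Locality and monotonicity.** $N_\Lambda(E)$ is a Borel function of $(\omega_x)_{x\in\Lambda}$. It is nondecreasing and right-continuous in $E$.
- **(A2) Interlacing.** If $G\subset\Lambda$, then $0\le N_\Lambda-N_G\le|\Lambda\setminus G|$.
- **(A3) Pastur–Shubin formula in the mean.** $\mathbb E\bar N_n(E)\to N(E)$ at every continuity point $E$ of $N$.

*Proof.* (A1) follows from the definition, since the ordered eigenvalues depend continuously on the matrix.

By the min-max principle, $N_\Lambda(E)$ is the largest dimension of a subspace of $\ell^2(\Lambda)$ on which $\langle\psi,(H_\omega-E)\psi\rangle\le0$. Such a subspace for $G$ is also one for $\Lambda$. Conversely, intersecting one for $\Lambda$ with $\ell^2(G)$ costs at most $|\Lambda\setminus G|$ dimensions. This gives (A2).

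For (A3), remove from $H_\omega$ the off-diagonal entries on the $2dn^{d-1}$ edges leaving $\Lambda_n$. This perturbation has trace norm at most $4dn^{d-1}$ and splits off $H_\omega^{\Lambda_n}$ as a direct summand. Sum the diagonal entries of the resolvent identity over $\Lambda_n$ and take expectations. By (M1),
$$\left|\int\frac{\mathrm d(\mathbb E\bar N_n)(E)}{E-z}-\int\frac{\mathrm dN(E)}{E-z}\right|\le\frac{4d}{n\,|\operatorname{Im}z|^2}\qquad(z\in\mathbb C\setminus\mathbb R).$$
So the Stieltjes transforms of these probability measures converge, which implies weak convergence. ∎

## 3 Main results: concentration of the counting function

**Theorem 2.** *Let $d\in\mathbb N$ and assume (M1) and (M2). For all $n,m\in\mathbb N$ and $t>0$,*
$$\mathbb P\left(\|\bar N_n-N\|_\infty>\frac dn+\frac{(d-1)r}{m}+t\right)\le 2n^d\exp\left(-\frac{2t^2n^d}{(r+1)^2m^{d-1}}\right).\tag{2}$$

The inequalities of [KSSV26] follow by choosing $m$ and $t$. For $M\ge2$ they involve the constant
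$$K_M=\left(\frac{40(M+1)}{\log(3/2)(M-1)}+\frac4{\log M}\right)\sum_{q=0}^\infty2^{-q}\sqrt{2+2q\log2}.$$
We only use that $K_M\ge1$.

**Corollary 3.** *Assume (M1) and (M2). Let $k\ge2$ be real, with $k\ge3$ if $d=1$. Let $n\ge2$ and $m=\lfloor n^{1/k}\rfloor$. Then the event*
$$A_n=\left\{\|\bar N_n-N\|_\infty\le\frac dn+\frac{(d+1)r+2}{m}\right\}$$
*satisfies*
$$\mathbb P(A_n^c)\le\exp\left(-n^d/m^{d+1}\right).\tag{3}$$
*In particular, on $A_n$ we have*
$$\|\bar N_n-N\|_\infty\le\frac{32d}n+\frac{104(2^d-1)}{n^{1-1/k}}+\frac{8d+4r(2^d-1)+72dr+1}{n^{1/k}-1},\tag{4}$$
*and for every $M\ge2$,*
$$\mathbb P(A_n)\ge1-M\exp\left(-\frac{\sqrt{\lfloor n/m\rfloor^d}}{m\,K_M}\right),\tag{5}$$
$$\mathbb P(A_n)\ge1-\exp\left(-\frac{\lfloor n/m\rfloor^d}{24\,m}\right).\tag{6}$$

For $d\ge3$ and $k=2$, inequalities (4) and (5) are the main theorem [KSSV26, Theorem 2]. For $(d,k)=(1,4)$ and $(2,3)$ they are [KSSV26, Remark 4]. Inequalities (4) and (6) contain [KSSV26, Theorem 5], where $k=2$ for $d\ge5$ and $k>(4+d)/d$ for $d<5$. In each case $n\ge2$ replaces the lower bounds on $n$ imposed there.

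**Remark 4.** Theorem 1 of [KSSV26] follows too. It concerns $r=0$, $d\ge3$, $\alpha,\beta\in(0,1)$ and the box $[-L/2,L/2)^d$, where $L>16$ and
$$\sqrt L-1>\max\left\{C/\beta,\ \bigl(K\log(2/\alpha)\bigr)^{2/(d-2)}\right\}.$$
Here $C=40d+104\cdot2^d-51$ and $K=480/\log(3/2)+16/\log2$. The lattice points of the box form a cube of side $n\ge\lfloor L\rfloor$, so $m=\lfloor\sqrt n\rfloor>\sqrt L-1$. On $A_n$ the error is at most $(d+2)/m<\beta$. Moreover $n^d/m^{d+1}\ge m^{(d-2)/2}>\log(2/\alpha)$. By (3), the error exceeds $\beta$ with probability at most $\alpha/2<\alpha$, for every single-site distribution.

### 3.1 Discussion of improvements and limitations

The error of order $n^{-1/2}$ is identified in [KSSV26, Section 3.1] as the main obstacle to better bounds. For i.i.d. potentials, $d\ge3$ and fixed $\alpha$, Theorem 1 reduces it to $O(1/n)$. We make no claim that (2) is optimal.

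We prove (6) with the exponent stated in [KSSV26, Theorem 5]. The argument given there applies Corollary 17 of that paper with $\kappa=1/m$, and appears to yield only the denominator $24m^2$ in place of $24m$.

We treat only cubes in $\mathbb Z^d$. The extensions to amenable groups and to long-range percolation, which are mentioned in [KSSV26, Section 7] and carried out in [Käm24], are not considered.

### 3.2 Strategy of the proof and origin of the ideas

The proof has three steps.

1. *The mean is close to the IDS* (Lemma 5). This is the tiling argument familiar from [LMV08, SSV17] and [KSSV26, Theorem 7], applied to expectations only.
2. *The counting function concentrates at each energy* (Lemmas 6 and 7). After deleting a few layers, as in Bernstein's blocking method, we list the remaining sites as an $r$-dependent sequence of slices and reveal these one at a time. Interlacing was combined with bounded differences for random matrices by Guntuboyina and Leeb [GL09]; see also [BCC11]. Martingale arguments under finite-range dependence appear in [BMP15, Proposition 12] and [ZLWW19].
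3. *Uniformity in the energy costs a factor $2n^d$* (Lemma 8). We take a union bound over the possible values of $\bar N_n$. This is a variant of the classical description of the Kolmogorov–Smirnov distance by order statistics.

The third step replaces the empirical process theory in [KSSV26]. It needs neither a grid of quantiles nor a separate treatment of the jumps of $N$.

## 4 Geometric estimates

**Lemma 5.** *For all $n\in\mathbb N$ we have $\|\mathbb E\bar N_n-N\|_\infty\le d/n$.*

*Proof.* Let $G\subset\Lambda_{j(n+1)}$ be the union of the $j^d$ cubes $\Lambda_n+(n+1)z$ with $z\in\Lambda_j$. It fills the fraction $\theta=(n/(n+1))^d$ of $\Lambda_{j(n+1)}$. No edge joins two of these cubes, so $H_\omega^G$ is a direct sum, and $\mathbb EN_G=j^d\,\mathbb EN_{\Lambda_n}$ by (M1). Thus (A2) gives
$$0\le\mathbb E\bar N_{j(n+1)}-\theta\,\mathbb E\bar N_n\le1-\theta .$$
The function $(1-\theta)\mathbb E\bar N_n$ also takes values in $[0,1-\theta]$. Subtracting it yields
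$$|\mathbb E\bar N_{j(n+1)}-\mathbb E\bar N_n|\le1-\theta\le d/n .$$
Let $j\to\infty$. By (A3) the claimed bound holds at the continuity points of $N$, and by right-continuity it holds everywhere. ∎

**Lemma 6.** *For all $n,m\in\mathbb N$ there are disjoint nonempty sets $S_1,\dots,S_J\subset\Lambda_n$, with union $G$, such that*

- *(a) $|S_j|\le m^{d-1}$ for all $j$;*
- *(b) $S_i$ and $S_j$ have distance greater than $r$ whenever $|i-j|>r$;*
- *(c) $|\Lambda_n\setminus G|\le(d-1)r\,n^d/m$.*

*Proof.* Cut $\{0,\dots,n-1\}$ alternately into *blocks* of $m$ and *gaps* of $r$ consecutive integers, starting with a block. The last piece may be shorter. There are at most $n/m$ gaps, so together they contain at most $rn/m$ integers.

Let the $S_j$ be the slices $I_1\times\dots\times I_{d-1}\times\{h\}$, where the $I_l$ are blocks and $0\le h<n$. For $d=1$ these are the single sites. List them lexicographically, with $h$ running fastest.

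Then (a) is clear. Two slices $S_i,S_j$ built from the same blocks have distance $|i-j|$. Any other two are separated by a full gap in some coordinate. This gives (b). A site outside $G$ has one of its first $d-1$ coordinates in a gap, which gives (c). ∎

## 5 Probabilistic estimates

We use the Azuma–Hoeffding inequality [Hoe63, Azu67] in the following form; see [McD89]. Let $(X_j)_{j=0}^J$ be a martingale for a filtration $(\mathcal F_j)$. Suppose that $Z_j\le X_j\le Z_j+c_j$ almost surely for $1\le j\le J$, where $Z_j$ is $\mathcal F_{j-1}$-measurable and $c_j>0$ is constant. Then, for $u>0$ and either sign,
$$\mathbb P\bigl(\pm(X_J-X_0)>u\bigr)\le\exp\Bigl(-2u^2\big/\textstyle\sum_jc_j^2\Bigr).\tag{7}$$

### 5.1 Concentration at one energy

**Lemma 7.** *For all $n,m\in\mathbb N$, $t>0$, $E\in\mathbb R$ and either sign,*
$$\mathbb P\left(\pm\bigl(\bar N_n(E)-\mathbb E\bar N_n(E)\bigr)>\frac{(d-1)r}m+t\right)\le\exp\left(-\frac{2t^2n^d}{(r+1)^2m^{d-1}}\right).$$

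*Proof.* All counting functions are evaluated at $E$. Take the sets of Lemma 6, and put $S_j=\emptyset$ for $j>J$. Let $\mathcal F_j$ be generated by the potential on $S_1\cup\dots\cup S_j$, and set $X_j=\mathbb E[N_G\mid\mathcal F_j]$. Then $X_J-X_0=N_G-\mathbb EN_G$.

Let $B_j=S_j\cup\dots\cup S_{j+r}$. By (A1), $N_{G\setminus B_j}$ depends only on the potential on the slices $S_i$ with $i<j$ or $i>j+r$. By (b) and (M2), the potential on $\bigcup_{i>j+r}S_i$ is independent of $\mathcal F_j$. Integrating it out shows that
$$Z_j=\mathbb E[N_{G\setminus B_j}\mid\mathcal F_j]$$
is $\mathcal F_{j-1}$-measurable. By (A2),
$$Z_j\le X_j\le Z_j+|B_j| .$$
Each site lies in at most $r+1$ of the sets $B_j$. Together with (a), this gives
$$\sum_j|B_j|^2\le(r+1)m^{d-1}\sum_j|B_j|\le(r+1)^2m^{d-1}n^d .$$
Hence (7) bounds $\mathbb P\bigl(\pm(N_G-\mathbb EN_G)>tn^d\bigr)$ by the stated exponential.

Finally, by (A2) and (c), $N_{\Lambda_n}-N_G$ takes values in $[0,(d-1)rn^d/m]$. It therefore differs from its mean by at most $(d-1)rn^d/m$. Dividing by $n^d$ proves the lemma. ∎

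### 5.2 From one energy to all energies

**Lemma 8.** *Let $\delta>0$. Suppose that $\mathbb P\bigl(\pm(\bar N_n(E)-N(E))>\delta\bigr)\le p$ for every $E\in\mathbb R$ and both signs. Then*
$$\mathbb P\bigl(\|\bar N_n-N\|_\infty>\delta\bigr)\le2n^dp .$$

*Proof.* For each possible value $a\in\{0,n^{-d},2n^{-d},\dots,1\}$ of $\bar N_n$, define
$$U_a=\bigcup_{E\in\mathbb Q:\ a>N(E)+\delta}\{\bar N_n(E)\ge a\},\qquad D_a=\bigcup_{E\in\mathbb Q:\ a<N(E)-\delta}\{\bar N_n(E)\le a\}.$$
By hypothesis, every event in these unions has probability at most $p$. Since $\bar N_n$ is monotone in $E$, the events within one union are totally ordered by inclusion. Every finite subunion is therefore one of them, and so $\mathbb P(U_a)\le p$ and $\mathbb P(D_a)\le p$.

By right-continuity, $\|\bar N_n-N\|_\infty$ is a supremum over rational energies, and in particular it is measurable. If it exceeds $\delta$, then $|\bar N_n(E)-N(E)|>\delta$ for some $E\in\mathbb Q$. Hence $U_a$ or $D_a$ occurs for $a=\bar N_n(E)$. As $U_0=D_1=\emptyset$, a union bound over the remaining $2n^d$ events finishes the proof. ∎

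## 6 Proofs of the main results

*Proof of Theorem 2.* By Lemmas 5 and 7, the hypothesis of Lemma 8 holds with $\delta=d/n+(d-1)r/m+t$ and with $p$ equal to the exponential in Lemma 7. ∎

*Proof of Theorem 1.* In (2), take $r=0$, $m=1$ and $t=\sqrt{\log(2n^d/\alpha)/(2n^d)}$. ∎

*Proof of Corollary 3.* Put $x=n^d/m^{d+1}$. The assumption on $k$ implies $(d+1)/k\le3d/4$, so $x\ge n^{d/4}$. Apply (2) with $t=2(r+1)/m$ and use $2x\le e^x$. This gives
$$\mathbb P(A_n^c)\le2n^de^{-8x}\le(2x)^4e^{-8x}\le e^{-4x},$$
and hence (3). Inequality (4) holds on $A_n$ because $m>n^{1/k}-1>0$ and $(d+1)r+2\le72dr+8d$. Finally, (5) and (6) follow from (3), since $M,K_M\ge1$ and
$$x\ge\frac{\lfloor n/m\rfloor^d}{m}\ge\frac{\sqrt{\lfloor n/m\rfloor^d}}{m}.$$
∎
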